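# Tight Round Bounds for Deterministic Federated Logistic Regression With an Auxiliary Dataset

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server can shorten federated learning by training on an auxiliary dataset whose gradients stay close to the global gradient. We determine how many communication rounds this can save for logistic regression with unit-norm features. First, we show that a gradient divergence of at most $\gamma$ on the whole parameter space forces the Hessians to differ by at most $\sqrt{\pi/8}\,\gamma$ in Frobenius norm, and that this constant is sharp. Second, we prove that error $\Delta$ against models of norm at most $D$ takes $\Theta(\min\{(\delta_*D^2/\Delta)^{2/5},(D^2/\Delta)^{1/3}\})$ rounds, where $\delta_*$ is the smaller of the device and auxiliary divergences. This holds in high dimension, once $\Delta$ is below an explicit threshold, for deterministic algorithms that query device losses for values, gradients and Hessian-vector products. The lower bound allows any dimension-independent number of local epochs and arbitrary messages. The upper bound extends to multiclass cross-entropy with bounded features, at the cost of a logarithmic factor.**

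***Index Terms*—Auxiliary dataset, communication rounds, federated learning, gradient divergence, lower bound.**

## I. Introduction

In federated learning (FL) over mobile edge networks, every communication round exposes the model to delay and packet loss. Xiang et al. [1] therefore minimize the number of rounds. Their scheme, ACFL, tunes the number of local epochs and lets the edge server continue training on an auxiliary dataset. They obtain a round count of the form $1/(\Delta H_{\max})$ for accuracy $\Delta$, where $H_{\max}$ comes from optimizing the epochs. They accept the auxiliary dataset when its gradient divergence $\delta_s$ is below a certain multiple of the device divergence $\delta$.

However, optimizing a convergence bound for one scheme does not reveal how few rounds are possible. Moreover, [1] motivates the auxiliary dataset through the cross-entropy loss, but uses only convexity, Lipschitz continuity and smoothness in its analysis. For general smooth convex losses, close gradients need not give close Hessians. The convex functions $w^2/2$ and $w^2/2+\gamma^2\cos(w/\gamma)$ have derivatives within $\gamma$, while their second derivatives differ by up to one.

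In this paper, we show that cross-entropy behaves differently, and we use this to find the minimum number of rounds. Divergences are bounded on the whole parameter space throughout. Our contributions are as follows.

1) For logistic regression with unit-norm features, we bound the Frobenius distance between Hessians by the gradient divergence, with the sharp constant. For multiclass cross-entropy with bounded features, we lose only a logarithmic factor.
2) We give a deterministic algorithm whose round count scales as $(\delta_*D^2/\Delta)^{2/5}$ in the logistic case, up to an additive $O((1+D)\ln(2+D^2/\Delta))$. Here $\delta_*=\min\{\delta,\delta_s\}$ and $D$ bounds the model norm.
3) We construct high-dimensional logistic datasets that give a matching lower bound for deterministic oracle algorithms at small $\Delta$. The same order is needed until it meets the divergence-free bound $(D^2/\Delta)^{1/3}$.
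4) We show that no epoch schedule brings ACFL to this rate, and we identify the order of $\delta_s$ at which auxiliary data start to help.

Section II reviews earlier work and Section III defines the model. Section IV states the bounds, Section V compares them with ACFL, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

Several studies measure heterogeneity through gradients. In [2], Wang et al. derive the bound on which [1] builds. In [3], Mai et al. analyze FL with server learning. In [4], Patel et al. observe that quadratics with uniformly bounded gradient divergence have equal Hessians. Our Lemmas 1 and 2 are quantitative counterparts for cross-entropy. They also prove an $\Omega(1/R)$ bound for $R$ rounds of local gradient descent on quadratics with a shared minimizer, which Proposition 1 adapts.

A second line of work assumes that Hessians are within $\kappa$ in operator norm. In [5], Kovalev et al. obtain $O(\sqrt{\kappa D^2/\Delta})$ rounds. In [6], Woodworth et al. exploit a cheap proxy loss under this assumption. In [7] and [8], Hendrikx et al. and Sokolov et al. use similarity that arises from sampling a common distribution. In our setting, Landau's interpolation inequality gives only $\kappa=O(\sqrt{\delta_*})$, so [5] yields $O(\delta_*^{1/4}(D^2/\Delta)^{1/2})$ rounds.

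Learning curvature is known to give faster rates. In [9], Jiang and Mokhtari obtain error $O(\sqrt{d\log k}/k^{5/2})$ after $k$ quasi-Newton iterations in dimension $d$. We borrow their idea of charging rejected steps to the Frobenius error of a Hessian estimate. In [10], Liu et al. obtain the exponents $1/3$ and $2/5$ for quadratics with bounded trace and Frobenius norm, respectively. For convex functions with Lipschitz Hessians, their exponents are $3/7$ and $16/35$.

Our lower bound uses the split chain of Arjevani and Shamir [11] and the resisting oracle of Nemirovski and Yudin [12]. In [13], Ouyang and Squires build hard logistic datasets for a single machine.

Although these works supply many of our tools, to our knowledge none derives Frobenius similarity from gradient divergence, or determines the round complexity of logistic regression in terms of that divergence.

## III. System Architecture and Preliminaries

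### A. System Architecture

We study one region, with an edge server and $m\ge2$ devices. A dataset is a finitely supported probability distribution on samples $(x,y)$, and its loss is the expected sample loss. Device $i$ has loss $F_i$, the auxiliary dataset has loss $G$, and $F=\frac1m\sum_iF_i$.

Let $\mathcal B=\{w:\|w\|\le D\}$, and let $w^*$ minimize $F$ on $\mathcal B$. The server must output $\hat w$ with

$$\operatorname{gap}(\hat w):=F(\hat w)-F(w^*)\le\Delta .$$

Algorithms are deterministic. All parties know $G$ and the problem parameters. In one round, the server first sends arbitrary messages. Each device then makes at most $E$ adaptive queries

$$(w,v)\mapsto\big(F_i(w),\ \nabla F_i(w),\ \nabla^2F_i(w)v\big)$$

and uploads an arbitrary message. A full-gradient epoch costs one query.

We define $R_{\min}$ as the least number of rounds for which some finite $E$, independent of the dimension, suffices to solve every instance.

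### B. Preliminaries

We consider two sample losses.

- *Logistic:* $\|x\|=1$, $y\in\{0,1\}$, and the loss is $\ln(1+e^{\langle x,w\rangle})-y\langle x,w\rangle$.
- *Softmax:* $\|x\|\le1/\sqrt2$, there are $C\ge2$ classes, and the loss is $\ln\sum_ce^{(Wx)_c}-(Wx)_y$. The vector $w$ lists the entries of $W$.

Both have the form

$$\ln\sum_ce^{\langle a_c,w\rangle}-\langle a_y,w\rangle,\qquad\|a_c-a_{c'}\|\le1. \tag{1}$$

The logistic model is a special case of softmax with $C=2$. To see this, divide the features by $\sqrt2$, and take the difference of the two rows of $W$, divided by $\sqrt2$, as the logistic parameter.

*Assumption 1 (Gradient Divergence):* There are $\delta,\delta_s\in(0,1]$ such that, for all $i$ and all $w\in\mathbb R^d$,

$$\|\nabla F_i(w)-\nabla F(w)\|\le\delta,\qquad\|\nabla G(w)-\nabla F(w)\|\le\delta_s .$$

We write $\delta_*=\min\{\delta,\delta_s\}$, $\sigma(t)=1/(1+e^{-t})$, $\|v\|_P^2=v^\top Pv$, and

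$$Q(\gamma)=\min\left\{\Big(\frac{\gamma D^2}{\Delta}\Big)^{2/5},\ \Big(\frac{D^2}{\Delta}\Big)^{1/3}\right\}. \tag{2}$$

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

## IV. Minimum Communication Rounds

### A. From Gradient Divergence to Hessian Similarity

*Lemma 1:* Let $h$ be the difference of the logistic losses of two datasets. If $\|\nabla h\|\le\gamma$ everywhere, then

$$\|\nabla^2h(w)\|_F\le\sqrt{\pi/8}\,\gamma\quad\text{for all }w.$$

No smaller constant holds in all dimensions.

*Proof:* See Appendix A. □

*Lemma 2:* Let $h$ be the difference of the softmax losses of two datasets. If $\|\nabla h\|\le\gamma$ everywhere, with $0<\gamma\le1$, then

$$\|\nabla^2h(w)\|_F\le17\gamma\ln^{3/2}(2C/\gamma)\quad\text{for all }w.$$

*Proof:* See Appendix B. □

A symmetric matrix of Frobenius norm $\kappa$ has at most $\kappa^2/\lambda^2$ eigenvalues of magnitude above $\lambda$. Hence the auxiliary dataset misjudges the curvature in few directions, and the server can afford to learn them.

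### B. The Training Process in the Edge Server

Call a convex function $\hat G$ a *$\kappa$-helper* if $\|\nabla^2F-\nabla^2\hat G\|_F\le\kappa$ everywhere. Lemmas 1 and 2 make both $G$ and $F_1$ helpers. The zero function is a $\frac12$-helper by (7) below, so we always take $\kappa\le\frac12$.

Algorithm 1 halves the error. It runs the accelerated method of [14] in the metric $H+\lambda I$, where $H=\nabla^2F(w_0)$. The server keeps an estimate $B$ of $H$. A large residual triggers a correction of $B$, and a small one is carried into the next step, as in error feedback [15].

For a step $s$ with residual $r=(H-B)s$, put $\hat s=s/\|s\|$ and $\hat r=r/\|s\|$. The two corrections are the classical Powell symmetric Broyden and symmetric rank-one updates [16]:

$$B\leftarrow B+\hat r\hat s^\top+\hat s\hat r^\top-\langle\hat r,\hat s\rangle\hat s\hat s^\top, \tag{3}$$

$$B\leftarrow B+\hat r\hat r^\top/\langle\hat r,\hat s\rangle . \tag{4}$$

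**Algorithm 1: One Stage of Training.**

*Input:* a $\kappa$-helper $\hat G$, a number $\varepsilon>0$, and $w_0\in\mathcal B$ with $\operatorname{gap}(w_0)\le\varepsilon$.

1. Set $n_1=16(\kappa D^2/\varepsilon)^{2/5}$, $n_2=8(D^2/\varepsilon)^{1/3}$ and $n=\lceil\max\{23(1+D),\min\{n_1,n_2\}\}\rceil$.
2. Set $\lambda=\varepsilon n^2/(256D^2)$, $a=n/16$, $\tau=\varepsilon n/96$, $v_0=w_0$ and $r_{-1}=s_{-1}=0$.
3. If $n_1\le n_2$, set $B=\nabla^2\hat G(w_0)$ and use correction (3). Otherwise set $B=0$ and use (4).
4. For $k=0,\dots,3n-1$:
   - (a) Set $\theta_k=1/(n+k+1)$ and $z_k=(1-\theta_k)w_k+\theta_kv_k$. Collect $g_k=\nabla F(z_k)$ in one round.
   - (b) Find $v\in\mathcal B$ such that, for all $u\in\mathcal B$,
   $$\langle ag_k+r_{k-1}+(B+\lambda I)(v-v_k),\ v-u\rangle\le\tau. \tag{5}$$
   - (c) Set $s=v-v_k$. Collect $Hs$ in one round, and set $r=Hs-Bs$.
   - (d) If $\|r\|>\lambda\|s\|/4$, correct $B$ and return to (b).
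   - (e) Set $v_{k+1}=v$, $s_k=s$, $r_k=r$ and $w_{k+1}=(1-\theta_k)w_k+\theta_kv$.
5. Return $w_{3n}$.

Condition (5) asks for an approximately stationary point of a known quadratic on $\mathcal B$. Any minimizer satisfies it, even if the quadratic is not convex. Each device uploads one vector per round, and the server uses only the average.

*Lemma 3:* For losses of the form (1), Algorithm 1 uses at most $7n$ rounds and returns a point of $\mathcal B$ with gap at most $\varepsilon/2$.

*Theorem 1:* Under Assumption 1,

$$R_{\min}=O\big(Q+(1+D)\ln(2+Q)\big),$$

where $Q=Q(\delta_*)$ for the logistic model and $Q=Q\big(\delta_*\ln^{3/2}(2C/\delta_*)\big)$ for the softmax model. With $\delta$ in place of $\delta_*$, the bound is achieved without using $G$.

*Proof:* Lemma 3 and Theorem 1 are proved in Appendix C. □

### B. A Matching Lower Bound

*Theorem 2:* Fix $m\ge2$, $E\ge1$ and $R\ge0$, and suppose that $N=R+2$ satisfies $N^3\ge D^2$. For every deterministic $R$-round algorithm in dimension $d\ge2N+2mER+1$, there is a logistic instance satisfying Assumption 1 on which

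$$\operatorname{gap}(\hat w)\ge\frac1{264}\min\left\{\frac{\delta_*D^2}{N^{5/2}},\ \frac{D^2}{N^3}\right\}.$$

In this instance, all the $F_i$ and $G$ share an unconstrained minimizer of norm $D$.

*Proof:* See Appendix D. □

*Corollary 1:* For the logistic model under Assumption 1, if $Q(\delta_*)\ge30(1+D)\ln(3+D)$, then

$$R_{\min}=\Theta\big(Q(\delta_*)\big).$$

*Proof:* Write $Q=Q(\delta_*)$. In this range $(1+D)\ln(2+Q)=O(Q)$, so Theorem 1 gives the upper bound.

For the lower bound, take $N=\lfloor Q/10\rfloor$, which satisfies $N\ge2$ and $N^3\ge D^2$. By Theorem 2, the worst-case error after $N-2$ rounds is at least $10^{5/2}\Delta/264>\Delta$. Hence $R_{\min}\ge N-1\ge Q/10-2\ge Q/30$. □

## V. Comparison With ACFL

### A. Limits of Epoch Adjustment

Consider the ACFL iteration started at zero. In each round, all devices take the same number of gradient steps, with a common step size at most $1/\beta$, where their losses are $\beta$-smooth. The server averages the results and then takes any number of gradient steps on $G$.

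*Proposition 1:* For every integer $R\ge\max\{1,D^2/2\}$, there is a two-device logistic instance in $\mathbb R^3$ satisfying Assumption 1 on which this iteration has gap at least $\delta_*D^2/(176R)$ after $R$ rounds. This holds for every schedule of device and server epochs, even one chosen with full knowledge of the instance.

*Proof:* See Appendix E. □

Thus tuning epochs cannot improve the error beyond order $\delta_*D^2/R$. For large $R$, Algorithm 1 attains $O(\delta_*D^2/R^{5/2})$ or better.

### B. Effectiveness of the Auxiliary Dataset

Put $\delta_0=\min\{\delta,(\Delta/D^2)^{1/6}\}$. Then (2) gives

$$Q(\delta)=(\delta_0D^2/\Delta)^{2/5},\qquad Q(\delta_*)=(\min\{\delta_0,\delta_s\}D^2/\Delta)^{2/5}.$$

In the range of Corollary 1, the complexity without auxiliary data is $\Theta(Q(\delta))$. The upper bound is the last claim of Theorem 1, and the lower bound is the case $\delta_s=\delta$. The auxiliary dataset therefore reduces the worst-case number of rounds by a factor

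$$\Theta\big(\max\{1,(\delta_0/\delta_s)^{2/5}\}\big).$$

For optimal algorithms, this replaces the validity condition of [1, Lemma 5]. To save more than a constant factor, $\delta_s$ must be small compared with both $\delta$ and $(\Delta/D^2)^{1/6}$.

### C. Role of the Uniform Divergence Bound

If Assumption 1 is imposed only on $\mathcal B$, our construction gives error at least $\frac1{264}\min\{\delta_*D/N^2,\ D^2/N^3\}$, as shown at the end of Appendix D. For fixed $D$, large $N$ and $\delta_*\le D/N$, this exceeds the rate of Theorem 1. The exponent $2/5$ thus depends on bounding the divergence outside $\mathcal B$ as well.

## VI. Conclusion

For cross-entropy losses, uniform gradient divergence controls the Hessian difference in Frobenius norm. For logistic regression with unit-norm features, this determines the deterministic round complexity up to universal constants in the range of Corollary 1. We have not settled coarser accuracies, randomized algorithms, or the logarithmic factor for softmax. Our lower bound is proved for two classes.

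## Appendix A: Proof of Lemma 1

Let $\xi$ be a standard Gaussian vector. Its coordinates are orthonormal in $L^2$. So for any random vector $g$ with $\|g\|\le\gamma$, Bessel's inequality gives

$$\|\mathbb E[g\xi^\top]\|_F^2=\sum_{i,j}(\mathbb E[g_i\xi_j])^2\le\sum_i\mathbb E[g_i^2]\le\gamma^2. \tag{6}$$

Let $\mu$ be the difference of the two sample distributions, so that $\nabla h(w)=\int(\sigma(\langle x,w\rangle)-y)x\,d\mu$. For $z$ outside finitely many hyperplanes,

$$g(z):=\lim_{t\to\infty}\nabla h(tz)=\int(\mathbf 1\{\langle x,z\rangle>0\}-y)x\,d\mu,$$

and $\|g(z)\|\le\gamma$.

Let $\psi$ be the standard normal density. A standard normal scalar $\zeta$ satisfies $\mathbb E[\mathbf 1\{t+\zeta>0\}\zeta]=\psi(t)$. Since $\|x\|=1$, for every $s>0$,

$$\mathbb E[g(w+s\xi)\xi^\top]=\int\psi(\langle x,w\rangle/s)\,xx^\top d\mu=:K_s .$$

By (6), $\|K_s\|_F\le\gamma$.

The logistic distribution is a normal scale mixture [17], [18]. That is, there is a positive random variable $S$ with $\sigma'(t)=\mathbb E[S^{-1}\psi(t/S)]$ for all real $t$. Setting $t=0$ gives $\mathbb E[S^{-1}]=\sqrt{2\pi}/4=\sqrt{\pi/8}$. The inequality now follows from

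$$\nabla^2h(w)=\int\sigma'(\langle x,w\rangle)\,xx^\top d\mu=\mathbb E[S^{-1}K_S].$$

For sharpness, give every feature both labels with equal probability. Let the first dataset be uniform on the unit sphere of $\mathbb R^n$. Its Hessian at zero has Frobenius norm $1/(4\sqrt n)$. Its gradient norm is everywhere at most

$$\tfrac12\sup_{\|u\|=1}\mathbb E|\langle x,u\rangle|=\frac{1+o(1)}{\sqrt{2\pi n}}.$$

Finitely supported distributions approximate both quantities arbitrarily well. Let the second dataset be uniform on $n'$ further orthonormal vectors. Its gradient norm and Hessian Frobenius norm are at most $1/(2\sqrt{n'})$. As $n'\to\infty$ and then $n\to\infty$, the ratio of $\|\nabla^2h(0)\|_F$ to the resulting bound on $\|\nabla h\|$ tends to $\sqrt{\pi/8}$. □

## Appendix B: Proof of Lemma 2

Let $p(z)$ be the softmax vector and $J(z)=\operatorname{diag}p(z)-p(z)p(z)^\top$. Then

$$\nabla^2h(W)=\int J(Wx)\otimes xx^\top d\mu,$$

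where $\mu$ has total variation at most $2$ and $\|xx^\top\|_F\le\frac12$.

For real $z$, we have $\|J(z)\|_F\le\operatorname{tr}J(z)\le1$. For complex $z$ with all $|\operatorname{Im}z_c|\le\pi/3$, we have $\operatorname{Re}\sum_ce^{z_c}\ge\frac12\sum_c|e^{z_c}|$. Hence $\|p(z)\|_1\le2$ and $\|J(z)\|_F\le6$ there.

Put $\Lambda=\ln(2C/\gamma)>1$ and $T=\sqrt{2\Lambda}$. A standard Gaussian $\xi\in\mathbb R^C$ satisfies $\mathbb P(\|\xi\|_\infty>T)\le2Ce^{-T^2/2}=\gamma$. Fix $W$ and a real matrix $Z$ with $\|Z\|_F=1$, and define

$$U(s)=\int\mathbb E\Big[\mathbf 1\{\|\xi\|_\infty\le T\}\,\big\langle J(Wx+s\|x\|\xi)\otimes xx^\top,Z\big\rangle\Big]d\mu .$$

This function is holomorphic near the strip $|\operatorname{Im}s|\le1/T$, and $|U|\le6$ on the strip.

Let $\Xi$ be a standard Gaussian matrix shaped like $W$. The vector $\Xi x$ has the law of $\|x\|\xi$. So for real $s$,

$$|U(s)-\langle\mathbb E\nabla^2h(W+s\Xi),Z\rangle|\le\gamma .$$

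Viewing $\Xi$ as a vector, Gaussian integration by parts gives

$$s\,\mathbb E\nabla^2h(W+s\Xi)=\mathbb E[\nabla h(W+s\Xi)\Xi^\top].$$

By (6), it follows that $|sU(s)|\le\gamma(1+|s|)$ for real $s$.

Now let $V(s)=sU(s)/(s+2\mathrm i)$. Then $|V|\le2\gamma$ on the real axis and $|V|\le6$ on the strip. Hadamard's three-lines theorem, applied to each half of the strip, gives

$$|V(s)|\le2\gamma(3/\gamma)^{T|\operatorname{Im}s|}.$$

On the circle $|s|=1/(T\Lambda)$, this is at most $2e\gamma$. Cauchy's estimate gives $|U(0)|=2|V'(0)|\le4e\gamma T\Lambda$. Therefore

$$|\langle\nabla^2h(W),Z\rangle|\le\gamma+4\sqrt2\,e\gamma\Lambda^{3/2}\le17\gamma\Lambda^{3/2}.$$

Taking the supremum over $Z$ completes the proof. □

## Appendix C: Proofs of Lemma 3 and Theorem 1

*1) Curvature of the loss.* For a sample of the form (1), let $p(w)$ be the predicted class distribution. The sample Hessian is the covariance of $a_c$ under $p(w)$. Its trace is $\frac12\sum_{c,c'}p_cp_{c'}\|a_c-a_{c'}\|^2\le\frac12$. Its quadratic form at $v$ is $\min_t\sum_cp_c(\langle a_c,v\rangle-t)^2$.

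Since $p_c(w')\le e^{\|w'-w\|}p_c(w)$, we obtain

$$\operatorname{tr}\nabla^2F(w)\le\tfrac12,\qquad\nabla^2F(w')\preceq e^{\|w'-w\|}\nabla^2F(w). \tag{7}$$

The second bound is the self-concordance property of Bach [19].

For any distributions $p,p'$, we have $p_c\le2p'_c+2(\sqrt{p_c}-\sqrt{p'_c})^2$. Taking $t$ to be the mean under $p'$ gives

$$\operatorname{Cov}_p\preceq2\operatorname{Cov}_{p'}+2\sum_c\big(\sqrt{p_c}-\sqrt{p'_c}\big)^2I .$$

The sum is at most the Kullback–Leibler divergence in either order. The average of $\mathrm{KL}(p(w^*)\,\|\,p(w))$ over samples equals $\operatorname{gap}(w)-\langle\nabla F(w^*),w-w^*\rangle$, which is at most $\operatorname{gap}(w)$ for $w\in\mathcal B$. Writing $H^*=\nabla^2F(w^*)$, we get, for $w\in\mathcal B$,

$$\nabla^2F(w)\preceq2H^*+2\operatorname{gap}(w)I,\qquad H^*\preceq2\nabla^2F(w)+2\operatorname{gap}(w)I. \tag{8}$$

Taylor's formula, (7) and $e^{-t}\ge1-t$ also give, for $w\in\mathcal B$,

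$$\operatorname{gap}(w)\ge\|w-w^*\|_{H^*}^2\int_0^1(1-t)e^{-2Dt}dt\ge\frac{\|w-w^*\|_{H^*}^2}{2+2D}. \tag{9}$$

*2) Rounds in one stage.* Let $M=H-B$. At each correction, $\hat r=M\hat s$ and $\|\hat r\|>\lambda/4$.

Correction (3) replaces $M$ by $(I-\hat s\hat s^\top)M(I-\hat s\hat s^\top)$. This lowers $\|M\|_F^2$ by $2\|\hat r\|^2-\langle\hat r,\hat s\rangle^2>\lambda^2/16$. Initially $\|M\|_F\le\kappa$, so the number of corrections is at most $16\kappa^2/\lambda^2=n_1^5/n^4\le n$.

Under correction (4), $M$ starts at $H\succeq0$. Whenever $M\succeq0$ and $M\hat s\ne0$, we have $\langle\hat r,\hat s\rangle>0$, and the updated $M$ is positive semidefinite by Cauchy–Schwarz. The trace falls by $\|\hat r\|^2/\langle\hat r,\hat s\rangle>\lambda/4$. So the number of corrections is at most $2/\lambda=n_2^3/n^2\le n$.

Adding $3n$ gradient rounds and $3n$ accepted products gives at most $7n$ rounds.

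*3) Error after one stage.* Put $P=H+\lambda I$ and $A_k=a(n+k)$. Since $n\ge23D$, we have $\lambda\ge2\varepsilon$. Define

$$\Psi_k=\tfrac12\|v_k-w^*\|_P^2-\langle r_{k-1},v_k-w^*\rangle+\tfrac\lambda8\|s_{k-1}\|^2 .$$

Because $P\succeq\lambda I$ and $\|r_{k-1}\|\le\lambda\|s_{k-1}\|/4$, we have $\Psi_k\ge0$. By (8) and (9),

$$\Psi_0\le2(1+D)\varepsilon+4\lambda D^2\le\varepsilon n^2/32 .$$

For an accepted step, (5) with $u=w^*$ reads

$$\langle ag_k+Ps_k+r_{k-1}-r_k,\ v_{k+1}-w^*\rangle\le\tau .$$

We combine this with the two relations

$$2\langle Ps_k,v_{k+1}-w^*\rangle=\|v_{k+1}-w^*\|_P^2-\|v_k-w^*\|_P^2+\|s_k\|_P^2,$$

$$-\langle r_{k-1},s_k\rangle\le\tfrac\lambda8\big(\|s_{k-1}\|^2+\|s_k\|^2\big).$$

Using $\lambda\|s_k\|^2\le\|s_k\|_P^2$, we obtain

$$a\langle g_k,v_{k+1}-w^*\rangle\le\tau+\Psi_k-\Psi_{k+1}-\tfrac14\|s_k\|_P^2. \tag{10}$$

Suppose that $\operatorname{gap}(w_k)\le2\varepsilon$. The segment from $z_k$ to $w_{k+1}$ lies within $2D/n<\ln2$ of $w_k$. By (7) and two applications of (8), on this segment

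$$\nabla^2F\preceq2\nabla^2F(w_k)\preceq8H+16\varepsilon I\preceq8P .$$

Since $w_{k+1}-z_k=\theta_ks_k$, Taylor's formula at $z_k$ and convexity give

$$\operatorname{gap}(w_{k+1})\le(1-\theta_k)\operatorname{gap}(w_k)+\theta_k\langle g_k,v_{k+1}-w^*\rangle+4\theta_k^2\|s_k\|_P^2 .$$

Multiply by $A_{k+1}=a/\theta_k$, and use (10) and $4a\theta_k\le\frac14$. The result is

$$A_{k+1}\operatorname{gap}(w_{k+1})+\Psi_{k+1}\le A_k\operatorname{gap}(w_k)+\Psi_k+\tau .$$

By induction, for $k\le3n$,

$$A_k\operatorname{gap}(w_k)\le\frac{\varepsilon n^2}{16}+\frac{\varepsilon n^2}{32}+3n\tau=\frac{\varepsilon n^2}8 .$$

Thus $\operatorname{gap}(w_k)\le2\varepsilon n/(n+k)$, which also maintains the hypothesis $\operatorname{gap}(w_k)\le2\varepsilon$. Taking $k=3n$ proves Lemma 3.

*4) Total rounds.* Choose the helper among $G$, $F_1$ and $0$ with the smallest guaranteed $\kappa$. Omit $G$ for the last claim of Theorem 1.

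One round provides $\nabla F(0)$. On $\mathcal B$, the convex function $\hat G(w)+\langle\nabla F(0)-\nabla\hat G(0),w\rangle$ is within $\kappa D^2/2$ of $F$, up to an additive constant. Minimizing it to accuracy $\kappa D^2$ gives a point with gap at most $2\kappa D^2$.

Run a stage for each $\varepsilon=2^{1-j}\kappa D^2$, $j=0,1,\dots$, that exceeds $\Delta$. Since $\kappa D^2/\Delta\le\max\{Q(\kappa)^{5/2},Q(\kappa)^3\}$, there are $O(\ln(2+Q(\kappa)))$ stages. Both $n_1$ and $n_2$ grow geometrically, so their minima sum to $O(Q(\kappa))$. Substituting $\kappa$ from Lemma 1 or Lemma 2 gives the stated count.

If the helper is $F_1$, device 1 runs the algorithm and the server relays its queries and the averaged answers. This costs a constant factor in rounds. It remains to check that device 1 needs a dimension-independent number of queries.

The quadratic behind (5) has Hessian norm at most $1+\lambda$, because $\|B\|\le\|H\|+\|M\|\le1$. Its range on $\mathcal B$ is bounded independently of $d$. If (5) fails at $v$ for some $u$, move to $v+\rho(u-v)$ with $\rho=\min\{1,\tau/(4(1+\lambda)D^2)\}$. This lowers the quadratic by at least $\rho\tau/2$. Each move needs one product with $B$, hence one query, so the number of queries is bounded independently of $d$. The same procedure solves the initial smooth convex problem. □

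## Appendix D: Proof of Theorem 2

A feature $x$ labeled $1$ with probability $\sigma(t)$ contributes the loss $\ell_t(\langle x,w\rangle)$, where

$$\ell_t(z)=\ln(1+e^z)-\sigma(t)z .$$

This function is convex and minimized at $t$. Also $|\ell_t'|\le1$ and $|\ell_0'|\le\frac12$. Since $\sigma'>2/11$ on $[-1,1]$,

$$\ell_t(z)-\ell_t(t)\ge(z-t)^2/11\qquad(|z|,|t|\le1). \tag{11}$$

*1) The datasets.* Let $q_1,\dots,q_N,u_1,\dots,u_N$ be orthonormal. The vectors $q_1$ and $u_l$ are fixed in advance, and the others are chosen in step 3. Set

$$b=\frac D{\sqrt N},\quad s=\min\Big\{1,\frac1b\Big\},\quad t=sb,\quad\omega=\frac13\min\Big\{\frac{\delta_*}{\sqrt N},\frac1N\Big\}.$$

We use three kinds of unit features.

- The *anchor* loss $A$ averages $\ell_t(\langle x,w\rangle)$ over the two features $x=sq_1\pm\sqrt{1-s^2}\,u_1$.
- The *padding* loss is $\Pi(w)=\frac1N\sum_l\ell_0(\langle u_l,w\rangle)$.
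- The *links* are $x_j=(q_j-q_{j+1})/\sqrt2$ for $1\le j<N$.

Split the devices into groups of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. One group holds the odd links and the other holds the even links. Let $J_i$ index the links of device $i$. Let $\omega_i$ be $\omega m$ divided by the size of its group. Define

$$F_i(w)=\tfrac12A(w)+\omega_i\sum_{j\in J_i}\ell_0(\langle x_j,w\rangle)+\big(\tfrac12-\omega_i|J_i|\big)\Pi(w),\qquad G=\tfrac12A+\tfrac12\Pi .$$

Since $\omega_i\le3\omega$ and $|J_i|\le N/2$, the weights are nonnegative and sum to one. Each link has weight $\omega$ in $F$. The point $w^*=b\sum_jq_j$ has norm $D$ and minimizes every term.

*2) The divergences.* We have

$$F_i-G=\omega_i\Big(\sum_{j\in J_i}\ell_0(\langle x_j,\cdot\rangle)-|J_i|\,\Pi\Big). \tag{12}$$

The links of one device, together with the $u_l$, are orthonormal. Hence, everywhere,

$$\|\nabla F_i-\nabla G\|\le\omega_i\sqrt{\frac{|J_i|}4+\frac{|J_i|^2}{4N}}\le\frac{3\omega\sqrt N}2\le\frac{\delta_*}2 .$$

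Averaging and the triangle inequality give Assumption 1.

*3) The adversary.* If a query $(w,v)$ is orthogonal to $q_j$ and $q_{j+1}$, link $j$ adds $\omega_i\ln2$ to the value and nothing to the other two answers. We choose each new $q_j$ orthogonal to all previously fixed vectors and all query vectors simulated so far. The dimension is large enough for this.

At the start of round $r$, the vectors $q_1,\dots,q_r$ are fixed. Devices do not interact within a round, so we may simulate them in any order.

First simulate the group that does not hold link $r$. Its links $j\le r-1$ are already fixed. Its links $j\ge r+1$ involve only vectors that will be orthogonal to its queries. All of its answers are therefore determined.

Next choose $q_{r+1}$ and simulate the other group. Its links $j\le r$ are fixed, and its links $j\ge r+2$ again involve only future vectors.

After round $R$, the server outputs $\hat w$. Choose $q_N=q_{R+2}$ orthogonal to $\hat w$ as well. Every simulated answer agrees with the final instance, and $G$ does not depend on the adversary's choices.

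*4) The error.* Every term of $F$ is minimized at $w^*$, so the excess of any subset of terms bounds the gap from below.

If $\langle q_1,\hat w\rangle\le b/2$, convexity and monotonicity give $A(\hat w)\ge\ell_t(t/2)$. By (11), $t=\min\{b,1\}$ and $N^3\ge D^2$,

$$\operatorname{gap}(\hat w)\ge\frac{t^2}{88}\ge\frac{D^2}{88N^3}\ge\frac{\omega D^2}{88N^2}.$$

Otherwise, since $\langle q_N,\hat w\rangle=0$, the numbers $\langle x_j,\hat w\rangle$ have mean at least $z=b/(2\sqrt2(N-1))$. Here $z\le D/N^{3/2}\le1$. Jensen's inequality and (11) give

$$\operatorname{gap}(\hat w)\ge\frac{\omega(N-1)z^2}{11}\ge\frac{\omega D^2}{88N^2}.$$

Substituting $\omega$ proves the theorem. □

For Section V-C, take instead $\omega=\frac13\min\{\delta_*/D,1/N\}$. The function (12) has zero gradient at the origin and Hessian operator norm at most $3\omega/4$. Its gradient norm on $\mathcal B$ is therefore at most $\delta_*/4$. The other steps are unchanged.

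## Appendix E: Proof of Proposition 1

Set $\alpha=1/\sqrt{2R}$, $t=\alpha D\le1$ and $\omega=\delta_*/2$. Let $x_\pm=(\alpha,\pm\sqrt{1-\alpha^2},0)$ and $u=(0,0,1)$. Define

$$F_\pm(w)=\omega\ell_t(\langle x_\pm,w\rangle)+(1-\omega)\ell_0(\langle u,w\rangle),\qquad G(w)=\ell_0(\langle u,w\rangle).$$

The device divergence is at most $\omega$, and the auxiliary divergence is at most $3\omega/2$. A minimizer is $(D,0,0)$.

Suppose that a round starts at $(p,0,0)$ with $0\le p\le D$. Each device moves only along its own vector $x_\pm$. On a line, gradient descent with step size at most $1/\beta$ never passes the minimizer. By symmetry, the devices end at $(p,0,0)+cx_\pm$ with a common $c\in[0,\alpha(D-p)]$.

Their average is $(p+c\alpha,0,0)$. Since $\nabla G$ vanishes there, server training does not move it. Thus each round leaves at least a fraction $1-\alpha^2$ of $D-p$.

After $R$ rounds, $D-p\ge D(1-\frac1{2R})^R\ge D/2$. By (11), the gap is at least $\omega t^2/44=\delta_*D^2/(176R)$. □

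## References

[1] T. Xiang, Y. Bi, X. Chen, Y. Liu, B. Wang, X. Shen, and X. Wang, "Federated learning with dynamic epoch adjustment and collaborative training in mobile edge computing," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3288392.

[2] S. Wang et al., "When edge meets learning: Adaptive control for resource-constrained distributed machine learning," in *Proc. IEEE INFOCOM*, 2018.

[3] V. S. Mai, R. J. La, and T. Zhang, "Federated learning with server learning: Enhancing performance for non-IID data," 2022, *arXiv:2210.02614*.

[4] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," 2024, *arXiv:2405.11667*.

[5] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to optimal distributed optimization under similarity," in *Proc. NeurIPS*, 2022.

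[6] B. Woodworth, K. Mishchenko, and F. Bach, "Two losses are better than one: Faster optimization using a cheaper proxy," 2023, *arXiv:2302.03542*.

[7] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," 2020, *arXiv:2002.10726*.

[8] Y. A. Sokolov et al., "Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity," 2026, *arXiv:2609.21878*.

[9] R. Jiang and A. Mokhtari, "Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization," 2023, *arXiv:2306.02212*.

[10] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," 2023, *arXiv:2312.03218*.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," 2015, *arXiv:1506.01900*.

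[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] Y. Ouyang and T. Squires, "Some worst-case datasets of deterministic first-order methods for solving binary logistic regression," 2019, *arXiv:1908.04091*.

[14] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

[15] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, vol. 21, 2020.

[16] J. E. Dennis and J. J. Moré, "Quasi-Newton methods, motivation and theory," *SIAM Rev.*, vol. 19, 1977.

[17] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. Roy. Statist. Soc. B*, vol. 36, 1974.

[18] L. A. Stefanski, "A normal scale mixture representation of the logistic distribution," *Statist. Probab. Lett.*, vol. 11, 1991.

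[19] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Statist.*, vol. 4, 2010.
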